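# No Constant Stretch Is Enough: ETH-Hardness of Approximation Schemes for Service-Aware Min-Sum-Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Service-aware individually fair min-sum-radii (MSR) asks for $k$ clusters of least total radius in which every point lies within a personal bound of its own center. A recent fixed-parameter tractable (FPT) algorithm pays $2+\varepsilon$ times the optimum and stretches these bounds by a factor of 2. Whether cost $1+\varepsilon$ is possible at the same stretch was left open. We show that, under the Exponential Time Hypothesis (ETH), no constant stretch admits such a scheme. For every fixed $t\ge1$, no deterministic FPT algorithm with stretch $t$ has cost factor $1+c\,t^{-3/2}$, where $c>0$ is an absolute constant. This holds without outliers, with three distinct priorities, and even if the number of opened centers may be any computable function of $k$. For canonical neighborhood radii with a fairness parameter $\lambda=O(t)$, we exclude cost factor $1+c\,t^{-5/2}$. Conversely, for instances without outliers and every fixed $t\ge2$, we give an FPT algorithm with stretch $t$ and cost factor $1+O(\log t/t)$. Thus, under ETH, for arbitrary priorities and no outliers, the stretch needed for cost $1+\varepsilon$ lies between $\Omega(\varepsilon^{-2/3})$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$.

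## 1 Introduction

Individual fairness gives each point $x$ a priority radius $\rho(x)$ and asks for a center within distance $\lambda\rho(x)$ (Jung et al., 2020; Mahabadi & Vakilian, 2020). For MSR, a cheap solution need not assign points to their nearest centers. Anonymous (2026) therefore introduced the *service-aware* problem, which imposes the bound on the assigned center. That paper obtains cost factor $2+\varepsilon$ and service stretch 2 in FPT time, and proves that the stretch cannot be reduced unless $\mathrm{W}[2]=\mathrm{FPT}$. It gives no hardness result for the cost factor and proposes seeking cost $1+\varepsilon$ at stretch 2.

Results for unconstrained MSR make some such improvement plausible. That problem has a quasi-polynomial approximation scheme (Gibson et al., 2010), an FPT approximation scheme (Grandoni et al., 2026), and a recently announced polynomial-time one (arXiv:2612.20647). Its exact version is W[2]-hard, but the gap in the reduction vanishes as $k$ grows (Gadekar, 2026). Since the service bounds disappear as the stretch tends to infinity, one might expect a scheme at some large constant stretch.

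Known results for related constraints do not decide this. Taziki & Vakilian (2026) study a common upper bound on all radii, which is the case of uniform priorities, and obtain cost factor $3.504+\varepsilon$ at stretch 5. Constant-factor FPT hardness is known for capacitated MSR (arXiv:2612.07177; arXiv:2612.36267), where capacities forbid merging clusters. Dabas et al. (2026) identify a stretch threshold of 3 for constant-factor individually fair facility location, whose connection cost is a sum over clients.

The obstacle to a lower bound is merging. The algorithm may use stretch $t$, while the optimum against which it is measured may not. In a typical covering reduction, one large ball is then cheaper than the intended solution. We need an instance that encodes an arbitrary constraint graph although *no* ball of stretch $t$ is cheaper than the clusters it replaces. Paths of clusters have this property, because a ball of radius $r$ covers only length $2r$ of a path. Branchings ordinarily destroy it. We protect each branching by a change of scale: a center at distance $2t$ from a side path cannot serve the priority-one points of that path. This uses the fact that the bound applies to the assigned center, and not merely to some nearby center.

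### 1.1 Our contributions

**A cost lower bound at every stretch.** Under ETH, deterministic FPT algorithms with stretch $t$ lose a factor $1+\Omega(t^{-3/2})$ in cost (Theorem 7). The case $t=2$ answers the question of Anonymous (2026) in the negative, and no larger constant changes the answer. Extra centers do not help. A weaker gap of $\Omega(t^{-5/2})$ holds for canonical radii when $\lambda$ is allowed to grow linearly with $t$ (Corollary 8).

**An algorithm with nearly inverse-linear loss.** For arbitrary priorities and no outliers, stretch $t\ge2$ allows cost factor $1+O(\log t/t)$ in FPT time (Theorem 12). The exponent of $n$ depends on $t$, which the lower bound also permits. Under ETH, the best loss therefore decays polynomially in $t$. We do not determine its exact exponent, which lies between $1$ and $3/2$.

**Earlier ideas that we use.** Propagating inequalities through covering gadgets comes from Grid Tiling with $\le$ (Marx & Sidiropoulos, 2014). Feldmann & Marx (2020) use cycles to synchronize the choices of centers. Our algorithm adopts two ideas of Grandoni et al. (2026): replacing an expensive region by one ball, and guessing a few balls so that the residual cost decreases geometrically. It also uses the filtering of Plesník (1987), the capture step of Anonymous (2026), the random partitions of Călinescu et al. (2004), and shifting (Baker, 1994).

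After the definitions in Section 2, we prove the lower bounds in Section 3 and give the algorithm in Section 4.

## 2 Preliminaries

An instance consists of an $n$-point metric $(P,d)$, a budget $k$, priorities $\rho:P\to\mathbb R_{\ge0}$, and a parameter $\lambda\ge1$. There are no outliers in this paper.

**Definition 1 (Cost and stretch).** A solution partitions $P$ into at most $k$ clusters $X_i$ with centers $c_i\in X_i$. Its cost is $\sum_i\max_{x\in X_i}d(x,c_i)$. It has *stretch* $t$ if $d(x,c_i)\le t\lambda\rho(x)$ for all $i$ and $x\in X_i$. We write $\mathrm{OPT}$ for the least cost at stretch 1.

An *$(\alpha,t)$-algorithm* is deterministic, runs in time $f(k)n^{O(1)}$, and returns a solution of stretch $t$ and cost at most $\alpha\,\mathrm{OPT}$ whenever $\mathrm{OPT}<\infty$. Both the computable function $f$ and the exponent may depend on $\alpha$ and $t$.

The *canonical radius* of $x$ is the least radius of a closed ball around $x$ containing at least $\lceil n/k\rceil$ points. Except in Corollary 8, we absorb $\lambda$ into $\rho$ and take $\lambda=1$.

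A *$t$-ball* of radius $r$ is a set
$$S_t(c,r)=\{x\in P: d(c,x)\le\min(r,\,t\rho(x))\},\qquad c\in P.$$
A cover of $P$ by at most $k$ such balls gives a solution of stretch $t$ whose cost is at most their total radius. Assign each center to itself and every other point to the center of a ball containing it.

An *order CSP* has variables with domain $[M]$ and a set $E$ of constraints. A constraint $e$ on distinct variables $(u,v)$ requires $F_e(a_u)\ge G_e(a_v)$, for given maps $F_e,G_e:[M]\to[M]$. Every variable occurs in at least one and at most six constraints.

**Lemma 2.** *Under ETH, there is a constant $\gamma>0$ such that no algorithm with running time $f(|E|)M^{O(1)}$ distinguishes satisfiable order CSPs from those in which every assignment violates at least $\gamma|E|$ constraints.*

*Proof.* Guruswami et al. (2024) prove under ETH that, for some constant $\gamma_0>0$, no algorithm that is FPT in the number of variables distinguishes satisfiable binary CSPs from those in which every assignment violates a $\gamma_0$ fraction of the constraints. By the degree reduction of Lokshtanov et al. (2020), this remains true, with a smaller constant, when each variable occurs in at most three constraints.

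For each constraint on $(u,v)$, add a variable whose values are its satisfying pairs. Replace the constraint by four inequalities stating that the two coordinates equal $a_u$ and $a_v$. Delete unused variables, and pad all domains to one size by repeating values. Satisfiability is preserved, and the gap shrinks by a factor of at most four. □

## 3 The Cost Lower Bound at Every Stretch

This section turns an order CSP into a metric, bounds what a single center can save, and decodes an assignment from any cheap solution. Fix an integer $b\ge5$, put
$$t=b^2,\qquad R=2t,$$
and fix an integer $H\ge R$. The main theorem uses $H=R$.

### 3.1 Rings and rungs

We first build a weighted *skeleton* $\Gamma$, whose nodes are *units* and *joints*. A unit $i$ has a size $r_i\in\{1,b,R\}$ and is called *thin*, *thick*, or a *hub*, respectively. To *link* $i$ to $i'$, we add a joint adjacent to both, with edge lengths $r_i$ and $r_{i'}$. Its *tail* is $i$ and its *head* is $i'$.

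- Each variable $v$ has a *ring*, which is a cyclically linked sequence of units. For each constraint containing $v$, the ring has a run of $b$ hubs followed by a run of $bH$ thick units.
- Each constraint $e$ on $(u,v)$ has $b$ *rungs*. A rung is a linked sequence of $5bR$ thin units. The $j$th hub for $e$ on ring $u$ is linked to the first unit of rung $j$. The last unit of that rung is linked to the $j$th hub for $e$ on ring $v$. These two end joints belong to the rung.

Rings and rungs are called *strands*, and each node lies on exactly one strand. We regard edges as intervals. The *segment* of unit $i$ consists of its two edges along its strand and has length $2r_i$. Let $k$ be the number of units, and let
$$W=\sum_i r_i=(2bR+2tH+5tR)|E|\le 8tH|E|. \tag{1}$$

The skeleton has three properties.

**(G1)** A rung has length $10bR$ and is at distance at least $R$ from every node outside it. Distinct rings are more than $10bR$ apart, and each ring is longer than $10bR$.

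**(G2)** Suppose a node is at distance $h$ from a strand and $h\le r<5bR$. The part of the strand within distance $r$ of the node is an arc of length at most $2(r-h)$. Indeed, a path that joins two nodes of a strand while avoiding its edges must cross a whole rung. Hence all simple paths shorter than $5bR$ from the node to the strand enter it at the same place and then stay on it.

**(G3)** A ball of radius $tH$ in $\Gamma$ meets only the two rings and the rungs of a single constraint, and contains at most $2b$ hubs. Indeed, hubs and rungs of different constraints are separated by a whole thick run, so they are more than $2tH$ apart.

We now define the points. Fix $K\ge k$.

- Unit $i$ has *candidates* with labels $2,4,\dots,2M$ and one *leaf*. These points form a clique with edge length $r_i$.
- Each joint has points with labels $1,3,\dots,2M+1$. The point labeled $q$ is adjacent to the tail candidate labeled $p$ if $q<p$, and to the head candidate labeled $p'$ if $q>p'$. Each edge has the size of the candidate's unit as its length.
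- There are two exceptions on each rung of $e$. At its first joint, a hub label $2a$ is read as $2F_e(a)$. At its last joint, a hub label $2a$ is read as $2G_e(a)$.

Finally, replace every leaf and every joint point by $K+1$ nonadjacent copies with the same neighbors. Let $d$ be the shortest-path distance, truncated at $2W$. Leaves of unit $i$ have priority $r_i$. All other points may have any priorities in $[R,H]$.

**Lemma 3.** *If the CSP is satisfiable, then $\mathrm{OPT}\le W$.*

*Proof.* Let $a$ be a satisfying assignment. Open the candidate labeled $2a_v$ in every unit of ring $v$. For a constraint $e$ on $(u,v)$, open the candidate labeled $2F_e(a_u)$ in every unit of its rungs. Each center serves the candidates and leaves of its own unit. At every joint, the tail label $p$ and head label $p'$, as read there, satisfy $p\ge p'$. Every odd label is therefore below $p$ or above $p'$. Thus all points are covered by 1-balls of radii $r_i$. □

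### 3.2 No center gains by merging

Fix a solution of stretch $t$ with at most $K$ centers. From each family of $K+1$ copies, choose one that is not a center and call it a *witness*. We ignore centers that serve no witness.

For a center $c$, let $r(c)$ be its largest distance to a witness assigned to it. This is a positive integer at most $tH<2W$, so the truncation plays no role. We say that $c$ *pays* unit $i$ if it serves the leaf witness of $i$. Let $\mathrm{pay}(c)$ be the total size of the units it pays, and define its *excess* as $\mathrm{ex}(c)=r(c)-\mathrm{pay}(c)$. Every unit is paid exactly once, so
$$\mathrm{cost}\ge W+T,\qquad T=\sum_c\mathrm{ex}(c). \tag{2}$$

Let $\bar c$ be the skeleton node to which $c$ belongs. A path in the point graph projects to a walk in $\Gamma$ that is no longer, and edges inside a unit project to length zero. A path to the leaf witness of $i$ ends with such an edge, of length $r_i$. Hence, if $c$ pays $i$,
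$$d_\Gamma(\bar c,i)+r_i\le d(c,\text{leaf witness of }i)\le\min\{r(c),\,t r_i\}. \tag{3}$$
In particular, the whole segment of $i$ lies within this distance of $\bar c$.

A center *reaches* the strands within skeleton distance $r(c)$ of $\bar c$. It is *tame* if it lies on a ring and has $r(c)<5bR$, or lies on a rung and has $r(c)<R$. All other centers are *wild*.

**Lemma 4.** *A tame center pays only units of its own strand and has nonnegative excess. A wild center has excess at least $b$.*

*Proof.* Since $R>t$, (3) and (G1) show that a thin unit can be paid only from its own rung. By (3) and (G2), one center pays thin units of total size at most $t$.

A tame center on a ring reaches no other ring, and a tame center on a rung reaches no other strand. Each therefore pays only units of its own strand. Their segments have disjoint interiors and lie in an arc of length at most $2r(c)$, so $\mathrm{pay}(c)\le r(c)$.

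Suppose $c$ lies on a rung and $R\le r(c)<5bR$. It reaches at most one ring, which is at distance at least $R$. By (G2), $\mathrm{pay}(c)\le t+r(c)-R$. Thus $\mathrm{ex}(c)\ge t\ge b$.

Finally, suppose $r(c)\ge5bR$. By (G3), the center pays at most $2b$ hubs and reaches at most two rings. By (3) and (G2), it pays thick units of total size at most $tb$ on each ring. Therefore
$$\mathrm{pay}(c)\le 2bR+2tb+t\le4bR,$$
and $\mathrm{ex}(c)\ge bR$. □

### 3.3 Decoding an assignment

Call a tame center *tight* if $\mathrm{pay}(c)>0$ and every witness that it serves on its own strand is within distance $\mathrm{pay}(c)$.

**Lemma 5.** *A tight center $c$ is not a leaf, and the segments it pays form an arc extending exactly $\mathrm{pay}(c)$ in each direction from $\bar c$. Let $p$ be its label. Let $h^+,h^-\ge1$ count the skeleton edges from $\bar c$ to the front and rear ends of this arc. At the front joint, $c$ serves only witnesses with labels at most $p-h^+$. At the rear joint, it serves only witnesses with labels at least $p+h^-$.*

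*Proof.* By (3) and tightness, the paid segments lie within distance $\mathrm{pay}(c)$ of $\bar c$. Their total length is $2\,\mathrm{pay}(c)$, so they fill the arc. If $c$ were a leaf, the first edge of each path from $c$ would add length without moving in $\Gamma$. The paid segments would then fit in a shorter arc, which is impossible.

A path of length at most $\mathrm{pay}(c)$ from $c$ to an end joint must follow the arc, without reversing and without using an edge inside a unit. Each forward edge lowers the label by at least one, and each backward edge raises it by at least one. □

Suppose a joint is the front end for a tight center $c$ and the rear end for a tight center $c'$, and these two centers serve all its witnesses. Their labels then satisfy
$$p'\le p+2-h^+(c)-h^-(c')\le p. \tag{4}$$
To see this, note that $p-h^+(c)$ is odd and at most $2M-1$. Thus $q=\max\{1,\,p-h^+(c)+2\}$ is a label at the joint, and $c$ does not serve its witness. So $c'$ does, and $q\ge p'+h^-(c')>1$. This gives (4).

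Call a variable *good* if no wild center reaches its ring or a rung attached to that ring, and the centers on its ring have total excess below $b$.

**Lemma 6.** *Some assignment violates at most $13T/b$ constraints.*

*Proof.* All excesses are nonnegative. By (G3), a wild center prevents at most two variables from being good. Lemma 4 therefore shows that at most $2T/b$ variables are not good. They occur in at most $12T/b$ constraints. Give them arbitrary values.

*Each good ring determines a value.* Let $v$ be good. The centers on its ring are tame, and no other center reaches the ring.

Every distance below $5bR$ between points of the ring is a multiple of $b$. Indeed, an excursion into a rung must return to the same hub and has length at least $2R$, so it can be replaced by at most one clique edge of length $R$. All remaining edges have length $b$ or $R=2b^2$.

A center on the ring has $b\le r(c)<\mathrm{pay}(c)+b$, and $\mathrm{pay}(c)$ is a multiple of $b$. Hence it is tight. The arcs of these centers tile the ring, and (4) applies wherever two arcs meet. Summing (4) around the ring forces all $h^+$ and $h^-$ to equal one and all labels to be equal. Thus each unit $i$ has exactly one center, which is a candidate with $r(c)<r_i+b$, and the ring has no other centers. Define $a_v$ so that the common label is $2a_v$.

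*Each remaining violation costs $b$.* Let $e$ be a constraint on good variables $(u,v)$, and consider one of its rungs. Suppose that the centers on this rung and at its two hubs all have excess zero.

The centers on the rung are then tight, and their arcs tile it. The two hub centers have $r(c)=R$, so on the rung they serve only adjacent points of the end joints. A center at any other unit $i$ of these rings has $r(c)<r_i+b$ and is at distance at least $r_i+2R$ from the rung. No further center reaches the rung.

The proof of (4) now applies at every meeting of arcs and at both end joints. At the ends, the hubs act as centers with labels $2F_e(a_u)$ and $2G_e(a_v)$ and with $h^\pm=1$. Chaining the inequalities gives $G_e(a_v)\le F_e(a_u)$.

Excesses are integers. If $e$ is violated, each of its $b$ rungs, together with its two hubs, therefore contributes at least one to $T$. Different rungs involve disjoint sets of centers. So at most $T/b$ constraints between good variables are violated. □

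### 3.4 The hardness theorems

If every assignment violates at least $\gamma|E|$ constraints, then (1), (2), and Lemma 6 show that every solution of stretch $t$ with at most $K$ centers has
$$\mathrm{cost}\ge W+\frac{\gamma b|E|}{13}\ge\Big(1+\frac{\gamma b}{104\,tH}\Big)W. \tag{5}$$

**Theorem 7.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $t\ge1$, no $(1+c\,t^{-3/2},\,t)$-algorithm exists. This holds on instances with three distinct priorities, even if the algorithm may open $K(k)\ge k$ centers for any computable function $K$.*

*Proof.* Increasing $t$ by a factor of at most 25, we may assume that $t=b^2$ for an integer $b\ge5$. Take $H=R=2t$ and $K=K(k)$, so the priorities are $1$, $b$, and $R$. For fixed $t$, we have $k=O(|E|)$, and the construction takes FPT time.

A satisfiable CSP gives $\mathrm{OPT}\le W$. In the other case of Lemma 2, (5) shows that every permitted output costs at least $(1+\gamma t^{-3/2}/208)W$. For small enough $c$, running the algorithm and checking the validity and cost of its output distinguishes the two cases. This contradicts Lemma 2. □

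**Corollary 8.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $t\ge1$, no $(1+c\,t^{-5/2},\,t)$-algorithm exists for canonical radii and some fixed $\lambda\le50t$.*

*Proof.* Round $t$ as above, and take $\lambda=R$, $H=2R^2$, and $K=k$. There are $k(k+1)$ leaves. Let $n_0$ be the number of other points, and put $J=k^2+1$ and $\mu=n_0+J$.

Replace each leaf of unit $i$ by a group of $\mu$ points that have its neighbors and are at mutual distance $r_i/\lambda$. Add $J$ padding points at distance $2W$ from all other points, and set the budget to $k'=k+J$. The instance has $\mu k(k+1)+\mu=\mu k'$ points, so the canonical rank is $\mu$.

A point in a leaf group of unit $i$ has canonical radius $r_i/\lambda$, and hence service bound $r_i$. A candidate or joint point has no other point at distance below 1, and has a whole leaf group within distance $2R$. Its service bound therefore lies in $[R,H]$. Lemma 3 applies after we open the padding points as singletons.

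In a solution of cost below $2W$, all padding points are singletons, leaving at most $k$ other centers. Choose each leaf witness from a group containing no center. A shortest path from a center to a witness uses no edge inside a group, so the proof of (5) is unchanged. The gap is now $\Omega(t^{-5/2})$, and we conclude as in Theorem 7. □

## 4 The Cell-Decomposition Algorithm

This section shows that the loss does decay polynomially with the stretch. We divide the points into so few cells that all ways of grouping them can be enumerated. We then show that, in some grouping, guessing a bounded number of balls per group removes a constant fraction of the cost. Until Theorem 12, $t\ge4096$ is an integer.

### 4.1 Landmarks and cells

Let $U\subseteq P$ be nonempty, with all priorities in $[1,kt]$. An *exact cover* of $U$ is a partition into clusters $X_i\subseteq S_1(c_i,r_i)$, where $c_i\in P$ and $r_i\ge1$. Its cost is $\sum_ir_i$.

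Construct $L_0\subseteq U$ by repeatedly selecting a remaining point $p$ of least priority and discarding all $x$ with $d(p,x)\le2\rho(x)$. Then $d(x,L_0)\le2\rho(x)$ for all $x\in U$. By the triangle inequality, each cluster of an exact cover contains at most one point of $L_0$.

For a set of *landmarks* $L\supseteq L_0$, record three values for each $x\in U$:

- its nearest landmark, with ties broken in a fixed order;
- $d(x,L)$, rounded up to a member of $\{1,2,4,\dots\}$;
- $\rho(x)$, rounded in the same way.

A *cell* $Q$ is a class of points with the same record. We write $s_Q$ and $\rho_Q$ for its two rounded values. Its *representative* is its first point in the fixed order.

Call $L$ *admissible* if $|L|\le k$ and $L$ arises from $L_0$ by repeatedly adding the representative of a current cell. An admissible set has $O(k\log^2(kt))$ cells. Hence all admissible sets, and all partitions of their cells, can be listed in time $2^{k\,\mathrm{polylog}(kt)}n^{O(1)}$.

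**Lemma 9.** *For every exact cover of $U$ with at most $k$ clusters, some admissible $L$ has the following properties for all cells $Q,Q'$ and all $x\in Q$, $x'\in Q'$.*

1. *$\operatorname{diam}Q\le2s_Q$ and $s_Q\le4\rho(x)$.*
2. *$s_{Q'}\le2(s_Q+d(x,x'))$.*
3. *If $X_i$ meets $Q$, then $Q\subseteq S_{10}(c_i,\min(r_i,\rho_Q)+2s_Q)$.*
4. *Some cluster $X_i$ meeting $Q$, called its owner, has $s_Q\le4r_i$.*

*Proof.* Start with $L_0$. While some representative lies in a cluster without a landmark, add it and recompute the cells. Every cluster contains at most one landmark, so the resulting set is admissible.

We have $d(x,L)\le s_Q\le\max\{1,2d(x,L)\}$. Together with $d(x,L)\le2\rho(x)$ and $\rho(x)\ge1$, this gives (1) and (2). For (3), pass through a point of $X_i\cap Q$ to obtain
$$d(c_i,x)\le\min(r_i,\rho_Q)+2s_Q\le2\rho(x)+8\rho(x).$$
For (4), take the cluster containing the representative of $Q$. It contains a landmark, which is within distance $2r_i$ of the representative. □

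### 4.2 A weighted separator

Consider a graph whose vertices $i$ have positions $c_i\in P$ and weights $w_i\ge1$. The *level* $\ell_i$ is $w_i$ rounded up to a power of two.

**Lemma 10.** *Suppose that:*

- *(a) for every $i$, fewer than $t/2$ vertices of level $\ell_i$ lie within distance $t\ell_i/16$ of $c_i$;*
- *(b) adjacent vertices $i,j$ satisfy $d(c_i,c_j)\le56\max(w_i,w_j)$ and $w_i\le t\,w_j$.*

*Then deleting an $O(\log t/t)$ fraction of the weight leaves components with at most $g=t^{t+4}$ vertices.*

*Proof.* We delete vertices in three steps.

*Random partitions.* For each power of two $\ell$, call the vertices of level $\ell$ *sites* and put $\Delta=t\ell/64$. Independently choose a uniform ordering of the sites and a uniform $\xi\in[\Delta/2,\Delta]$. Color each point by the first site within distance $\xi$, using a blank color if there is none. Delete each $i$ with $\ell_i\le\ell$ for which the metric ball of radius $56w_i$ around $c_i$ is not monochromatic.

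Since $56w_i\le\Delta$, only sites within $2\Delta$ of $c_i$ can color this ball. They are pairwise within $t\ell/16$, so there are fewer than $t/2$ of them. Let $d_1\le d_2\le\cdots$ be their distances from $c_i$.

If $i$ is deleted, consider the first site $a$ in the random order with $d_a\le\xi+56w_i$. It does not color the whole ball, so $d_a>\xi-56w_i$. It also precedes sites $1,\dots,a-1$. The deletion probability is therefore at most
$$\sum_{a<t/2}\frac{112w_i}{\Delta/2}\cdot\frac1a=O\Big(\frac{w_i\log t}{t\ell}\Big).$$
The sum over $\ell\ge\ell_i$ is $O(\log t/t)$. Fix an outcome that deletes at most the expected weight.

Consider any connected set of remaining vertices, and let $\ell$ be its highest level. By (b), all its positions have the same color at level $\ell$. This color is not blank, because the set contains a site. By (a), *the set has fewer than $t/2$ vertices of its highest level.*

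*Shifting.* Group the vertices by $\lfloor\log_t w_i\rfloor\bmod t$ and delete the lightest of the $t$ groups. This costs at most a $1/t$ fraction of the weight. By (b), $\lfloor\log_tw_i\rfloor$ changes by at most one along an edge. In each remaining component, the weights are thus within a factor $t^t$ and occupy at most $t^2$ levels.

*Large components.* In every component with more than $g$ vertices, delete the vertices of highest level. If its largest weight is $w$, the component weighs at least $t^4w$ and loses at most $tw$. After $t^2$ repetitions no large component remains. This step loses at most a further $1/t$ fraction of the weight. □

### 4.3 One round of decomposition

**Lemma 11.** *There is $\eta=O(\log t/t)$ with the following property. Let $U$ have an exact cover with $m\le k$ clusters and cost $W$. For some admissible $L$, the cells can be grouped into blocks $U_a$. Each block has a family $\mathcal B_a$ of at most $g$ $t$-balls and an exact cover $\mathcal X_a$ of $U_a\setminus\bigcup\mathcal B_a$. Writing $W'=\sum_a\mathrm{cost}(\mathcal X_a)$, these satisfy*
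$$\sum_a(|\mathcal B_a|+|\mathcal X_a|)\le m,\qquad W'\le\tfrac{35}{36}W,\qquad\sum_a\mathrm{cost}(\mathcal B_a)\le(1+\eta)(W-W').$$

*Proof.* Take $L$ from Lemma 9. Initially every cell is *live*. A cluster *survives* while it meets a live cell, and its weight is
$$w_i=\max\{\min(r_i,\rho_Q):Q\text{ is live and meets }X_i\}.$$
Other clusters have weight zero. For a surviving cluster, $1\le w_i\le r_i$, and its live points lie in $S_1(c_i,w_i)$.

*Step 1: merge.* Suppose that removing the live cells contained in some $S_t(c,r)$ would eliminate a surviving cluster and lower the total weight by at least $r$. Make these cells a block, cover it by that ball, and declare them no longer live. Repeat while possible. From now on, the live cells and weights are fixed, and the following holds.

$(*)$ If $S_t(c,r)$ contains all live cells met by some surviving cluster, then removing the live cells it contains would lower the total weight by less than $r$.

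A surviving cluster is *located* if it meets a live cell with $s_Q\le4w_i$, and *hidden* otherwise. By Lemma 9(1) and (4), the owner $i$ of a live cell $Q$ has $s_Q\le4w_i$, so it is located. Lemma 9(2) and (3) give, for live cells $Q,Q'$:
$$\text{if a located } i \text{ meets } Q,\quad s_Q\le12w_i\ \text{ and }\ Q\subseteq S_{10}(c_i,25w_i); \tag{6}$$
$$\text{if a hidden } j \text{ meets } Q \text{ and } Q',\quad w_j<s_Q/4\ \text{ and }\ s_{Q'}\le3s_Q. \tag{7}$$
Let $\Lambda$ be the total weight of the located clusters.

*Step 2: bound the hidden weight.* Put $\theta=420/t$. A located cluster $i$ *claims* each live cell that it meets with $s_Q\le\theta w_i$. These cells lie in $S_{10}(c_i,(1+2\theta)w_i)$. Call a live cell *open* if no cluster claims it in this step.

Suppose a hidden cluster $j$ meets an open cell $Q$ with owner $i$. Then $\theta w_i<s_Q\le4w_i$. For every point $x$ of any live cell $Q'$ met by $j$, (7) gives
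$$d(c_i,x)\le w_i+2s_Q+2w_j+2s_{Q'}\le35w_i,\qquad\rho(x)\ge\frac{s_{Q'}}4\ge\frac{s_Q}{12}>\frac{35w_i}t.$$
So $S_t(c_i,35w_i)$ contains all live cells met by $j$. By $(*)$, the hidden clusters associated with $i$ in this way weigh less than $35w_i$ in total. Hence the hidden clusters meeting open cells weigh at most $35\Lambda$.

*Step 3: separate the located clusters.* Join two located clusters $i,i'$ if they meet open cells $Q,Q'$, respectively, that are equal or are met by a common hidden cluster. By (6) and (7),
$$d(c_i,c_{i'})\le25w_i+6w_i+25w_{i'},\qquad\theta w_i<s_Q\le3s_{Q'}\le36w_{i'}.$$
This proves condition (b) of Lemma 10.

For condition (a), fix a located $i$ of level $\ell$ and consider $S_t(c_i,t\ell/8)$. By (6), it contains all live cells met by $i$. Let $j$ be a located cluster of level $\ell$ with $d(c_i,c_j)\le t\ell/16$. Its live cells lie within $t\ell/16+25\ell\le t\ell/8$ of $c_i$. The ball contains each of them that has $\rho_Q\ge\ell/4$, since its points have priority above $\ell/8$. Removing those cells would lower $w_j$ by more than $\ell/4$. By $(*)$, there are fewer than $t/2$ such clusters $j$.

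Lemma 10 now gives a set $Z$ of located clusters, of weight $O(\log t/t)\Lambda$, whose deletion leaves components of size at most $g$.

*Step 4: form the remaining blocks.* Each $i\in Z$ additionally claims all live cells it meets. Give each claimed cell to one of its claimants. The cells given to $i\in Z$ form a block, covered by $S_t(c_i,25w_i)$.

For each remaining component $Y$, form a block from the cells given to its members and the unclaimed live cells they meet. Give it the balls $S_t(c_i,(1+2\theta)w_i)$ for $i\in Y$. Discard empty blocks.

The located clusters meeting an unclaimed live cell include its owner, lie outside $Z$, and are pairwise adjacent. So every cell belongs to exactly one block. Likewise, the unclaimed live cells met by one hidden cluster have equal or adjacent owners, and lie in a single block.

The balls of a block cover its claimed cells and its points from located clusters. The hidden clusters, restricted to the uncovered points and given radii $w_j$, therefore provide the exact covers $\mathcal X_a$. Each hidden cluster is used at most once. Each merge eliminated a cluster and each located cluster supplies at most one ball, so the total count is at most $m$.

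We have $W'\le35\Lambda$ and $\Lambda\le W-W'$, which give $W'\le\frac{35}{36}W$. The merging balls cost at most $W-\Lambda-W'$. The other balls cost at most
$$(1+2\theta)\Lambda+25\sum_{i\in Z}w_i\le(1+\eta)\Lambda$$
for a suitable $\eta=O(\log t/t)$. Their sum is at most $(1+\eta)(W-W')$. □

### 4.4 Approximation and running-time analysis

The algorithm enumerates the objects supplied by Lemma 11. Rounding a radius down to an input distance leaves its ball unchanged, so only $n^2$ balls need be considered. A failed call has infinite cost.

**Algorithm 1** Cell-decomposition search

```
procedure COVER(U, m, h)
  if U is empty, return the empty family
  if h < 0 or m = 0, return failure
  for each admissible L, each grouping of its cells into blocks U_a,
      and all positive budgets m_a with sum at most m:
    for each block separately:
      over all families B of at most min(g, m_a) t-balls, keep the
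        cheapest union of B and COVER(U_a \ ⋃B, m_a − |B|, h − 1)
    record the union of the families kept for the blocks
  return the cheapest recorded family, or failure if there is none
```

**Theorem 12.** *For every fixed $t\ge2$, service-aware MSR with arbitrary priorities and no outliers has a $(1+O(\log t/t),\,t)$-algorithm. Its running time is $2^{k\,\mathrm{polylog}(kt)}\,n^{t^{O(t)}}$.*

*Proof.* For $t<4096$, use Theorem 11 of Anonymous (2026), which gives cost factor 3 and stretch 2 in time $k^{O(k)}n^{O(1)}$. Otherwise round $t$ down to an integer.

*Normalization.* If $n\le k$, return singletons. Otherwise guess the largest radius of an optimal solution and rescale distances and priorities so that it equals $kt$. Then $\mathrm{OPT}\ge kt$. Cap the priorities at $kt$. This keeps the optimal solution feasible and only strengthens the service requirement.

While an uncovered point has priority below 1, take an uncovered point $p$ of least priority. Guess $\lceil r\rceil$, where $r$ is the radius of its optimal cluster, and open $S_2(p,\lceil r\rceil+1)$. This covers every uncovered member $x$ of that cluster, because $d(p,x)\le\rho(p)+\min(r,\rho(x))$. There are at most $k$ such steps, each with $kt+1$ choices.

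The other optimal clusters, with their radii raised to at least 1, give an exact cover of the uncovered set within the remaining budget. The opened balls and this cover together cost at most $\mathrm{OPT}+2k\le(1+2/t)\mathrm{OPT}$.

*Cost.* Let $\kappa=35/36$. We claim that if $U$ has an exact cover with at most $m\le k$ clusters and cost $W$, then $\mathrm{COVER}(U,m,h)$ costs at most $(1+\eta+9\kappa^h)W$ for every $h\ge0$.

For $h=0$, group the cells of Lemma 9 by owner. The block of owner $i$ lies in $S_{10}(c_i,9r_i)$, so the cost is at most $9W$. For $h\ge1$, Lemma 11 and induction bound the cost by
$$(1+\eta)(W-W')+(1+\eta+9\kappa^{h-1})W'\le(1+\eta+9\kappa^h)W.$$
Take $h=\lceil36\ln t\rceil$, so that $\kappa^h\le1/t$, and return the cheapest cover over all guesses. It uses at most $k$ balls, has stretch $t$, and costs at most $(1+O(\log t/t))\mathrm{OPT}$.

*Time.* Each call makes at most $2^{k\,\mathrm{polylog}(kt)}n^{O(g)}$ recursive calls. The depth is $O(\log t)$ and $g=t^{t+4}$, which gives the stated bound. □

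## 5 Conclusion

Under ETH, relaxing personal service bounds by a constant factor never recovers the approximation scheme available for unconstrained MSR. For arbitrary priorities and no outliers, the best deterministic FPT cost factor at stretch $t\ge2$ lies between $1+\Omega(t^{-3/2})$ and $1+O(\log t/t)$. Equivalently, cost $1+\varepsilon$ requires stretch $\Omega(\varepsilon^{-2/3})$, and stretch $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices.

Our results do not settle the exact exponent or the exact cost factor at stretch 2. They also leave open whether some constant stretch admits a scheme for canonical radii with $\lambda=1$. Those service bounds are 1-Lipschitz, whereas our construction needs an abrupt change of priority at every hub.
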